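\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\def\X{\mathbf{X}}
\def\A{\mathbf{A}}
\def\Y{\mathbf{Y}}
\def\cD{\mathcal{D}}
\def\cJ{\mathcal{J}}
\def\EE{\mathsf{E}}
\def\PP{\mathsf{P}}
\newcommand{\pf}[1]{\par\medskip\noindent\textit{#1.}\ }
\newcommand{\step}[1]{\par\smallskip\underline{Step #1.}\ }
\def\eop{\hfill$\Box$\par\medskip}

\begin{document}

\title{Characterization and splitting of occupation measures\\ in general Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give two descriptions of the occupation measures, finite or infinite, of an arbitrary Markov decision process with Borel state and action spaces. No absorption, compactness or continuity is assumed. First, an s-finite measure is an occupation measure if and only if it solves the characteristic equation, satisfies a family of linear inequalities of Dynkin type, and has no inaccessible part. This yields an exact linear program for total cost problems with costs of both signs. Second, every occupation measure is an integral of occupation measures of deterministic stationary strategies, plus a remainder that some strategy can repeat infinitely often. The strategies in the integral may have to quit, but not on a set where the given state marginal is $\sigma$-finite. In transient models there is neither a remainder nor quitting. There the occupation measures are exactly the mixtures of deterministic stationary ones, even though randomized stationary strategies need not generate all of them. We deduce that such mixtures are sufficient in wide classes of problems with arbitrarily many constraints.

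\bigskip
\noindent\textbf{Keywords.} Markov decision process, Total cost, Occupation measure, Phantom solution, Linear programming, Splitting, Mixture

\bigskip
\noindent\textbf{AMS subject classification:} Primary 90C40; Secondary 90C05, 46A55

\section{Introduction}

Linear programming has been applied to Markov decision processes (MDPs) since \cite{manne}, and after \cite{borkar} it developed into the convex analytic approach presented in the books \cite{altman,piu}. A strategy is replaced by its occupation measure, and total costs become linear functionals. To profit from this, one has to know the set $\cD$ of occupation measures. In a finite discounted model $\cD$ is a polytope with two descriptions. It is the set of non-negative solutions to the characteristic equation, and it is the convex hull of the occupation measures of deterministic stationary strategies. The first description gives the linear program, and the second gives the form of optimal strategies.

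Both descriptions have counterparts in absorbing models, where all occupation measures are finite. There the characteristic equation can have `phantom' solutions, generated by no strategy. Dufour and Prieto-Rumeau \cite{dpr1} showed that an absolute continuity condition excludes them. Feinberg and Rothblum \cite{fr} called a representation as a mixture a splitting. They gave necessary and sufficient conditions for splitting a stationary strategy at one state, and sufficient conditions, for absorbing models, for splitting it on the whole state space. For uniformly absorbing models, finite mixtures reproduce any finite number of bounded criteria \cite{dpr2}.

Piunovskiy and Zhang \cite{pz} went beyond absorbing models. In an arbitrary Borel MDP, they identified the extreme points of the set of \emph{finite} occupation measures as those generated by deterministic stationary strategies. For semicontinuous models with non-negative costs and $J$ constraints, they obtained an optimal mixture of $J+1$ such strategies, provided that each infinite occupation measure makes some criterion infinite.

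When infinite occupation measures cannot be discarded, both descriptions meet new obstacles. A solution to the characteristic equation may contain a flow that comes from infinity, and absolute continuity does not detect it. For non-negative costs such solutions do not spoil the linear program \cite{dhp}, but for costs of both signs they do. The programs designed for that case in \cite{dp,dg} rely on continuity--compactness and further assumptions. Moreover, Feinberg and Sonin \cite{fs} found occupation measures, finite at every state, that no randomized stationary strategy generates. Finally, $\cD$ has no general compactness or closedness property, so knowing its extreme points would not give a representation of its other points.

In the present paper we obtain both descriptions for an arbitrary Borel MDP. Theorem \ref{t1} gives necessary and sufficient conditions for a measure to belong to $\cD$. It leads to an exact linear program under the general convergence condition alone (Corollary \ref{c1}). Theorem \ref{t2} splits every $M\in\cD$ as
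$$M=\int_0^1 M^{\varphi_u}\,du+N,$$
where the strategies $\varphi_u$ are deterministic stationary, possibly with quitting, and all multiples of $N$ lie below a single occupation measure. If each strategy has a $\sigma$-finite state marginal, then $N=0$ and nobody quits (Corollary \ref{c2}). As far as we know, both theorems are new even for countable models.

Since the splitting is an identity between measures, it serves all cost functions at once. Theorem \ref{t3} draws the consequences for problems with any set of constraints. In particular, the assumption of \cite{pz} on infinite occupation measures can be dropped.

The proof of Theorem \ref{t2} starts from the extreme point theorem of \cite{pz}. Its main new tool is an exchange lemma (Lemma \ref{l3}), inspired by the filling scheme used by Rost \cite{rost}. Fixing a strategy on a growing set of states is an idea of Ornstein \cite{ornstein}, and obtaining an integral representation as the limit of a martingale is an idea of Edgar \cite{edgar}. The inequalities in Theorem \ref{t1} are in the spirit of the description of stopping distributions in \cite{rost}.

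Among other related works, mixtures of deterministic \emph{Markov} strategies are available without absorption; see \cite{f96} and, for constrained problems, \cite{ljc}. There the time is in effect part of the state, so no state is visited twice and the difficulty addressed here does not arise. Path decompositions of finite flows on measurable spaces were studied in \cite{lovasz}.

Section \ref{s2} introduces the model, and Section \ref{s3} collects auxiliary facts. The two main theorems are stated in Sections \ref{s4} and \ref{s5}, and applied to constrained problems in Section \ref{s6}. Section \ref{s7} concludes. The lemmas, theorems and corollaries are proved in the appendix.

\section{Description of the model}\label{s2}

The model consists of the following objects.
\begin{itemize}
\item The state space is $\X\cup\{\Delta\}$, where $\X$ is a nonempty Borel space and $\Delta$ is an isolated, absorbing and costless cemetery.
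\item The action space $\A$ is a nonempty Borel space. We fix a point $\hat a\in\A$.
\item The transition probability is a stochastic kernel $p(dy|x,a)$. The cemetery need not be reachable.
\item The initial distribution $\nu$ is a probability measure on $\X$.
\end{itemize}

Sets and functions are Borel measurable unless stated otherwise. We write $M(g)=\int g\,dM$. For a measure $M$ on $\X\times\A$ and a function $v\ge0$ on $\X$, we put
$$\hat M(\Gamma):=M(\Gamma\times\A),\qquad Mp(\Gamma):=\int p(\Gamma|x,a)\,M(dx\times da),\qquad \Gamma\subseteq\X,$$
$$pv(x,a):=\int_\X v(y)\,p(dy|x,a),\qquad Dv(x,a):=v(x)-pv(x,a).$$
For a stochastic kernel $\sigma(da|x)$, we denote by $\alpha\otimes\sigma$ the measure $\alpha(dx)\sigma(da|x)$, and by $P_\sigma(dy|x)=\int p(dy|x,a)\sigma(da|x)$ the corresponding substochastic kernel on $\X$. A measure is \emph{s-finite} if it is a countable sum of finite measures. We write $\infty\cdot N:=N+N+\cdots$.

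A strategy $\sigma$ selects the action $A_{n+1}$ by a stochastic kernel given the history $(X_0,A_1,\dots,X_n)$. Markov, stationary and deterministic stationary strategies have their usual meaning. The last ones are identified with mappings $\varphi:\X\to\A$.

\begin{definition}[Occupation measures]
The occupation measure of a strategy $\sigma$ for a finite initial measure $\alpha$ on $\X$ is
$$M^\sigma_\alpha(\Gamma):=\int_\X\EE^\sigma_x\Big[\sum_{n=0}^\infty I\{(X_n,A_{n+1})\in\Gamma\}\Big]\alpha(dx),\qquad\Gamma\subseteq\X\times\A.$$
The set of these measures is $\cD(\alpha)$. We abbreviate $M^\sigma:=M^\sigma_\nu$ and $\cD:=\cD(\nu)$.
\end{definition}

We also use the \emph{extended model}, with the action space $\A\cup\{\partial\}$. The new action $\partial$, called quitting, leads to $\Delta$ with probability one. An occupation measure of the extended model with initial measure $\alpha$ has the form $L+s\otimes\delta_\partial$, where $L$ is a measure on $\X\times\A$ and $s(\X)\le\alpha(\X)$. In this situation we write $L\in\cD(\alpha,s)$. Thus $\cD(\alpha,0)=\cD(\alpha)$.

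\begin{definition}[Partial strategies and mixtures]
A partial strategy is a mapping $\varphi:\X\to\A\cup\{\partial\}$. Its domain is $S(\varphi):=\{x:\varphi(x)\ne\partial\}$, and its occupation measure in the extended model, for the initial distribution $\nu$, is written as $M^\varphi+s^\varphi\otimes\delta_\partial$. A family $(\varphi_u)_{u\in[0,1]}$ is measurable if $(u,x)\mapsto\varphi_u(x)$ is measurable. If such a family takes values in $\A$, then $\int_0^1M^{\varphi_u}du$ is called a mixture of deterministic stationary strategies.
\end{definition}

Let $\cJ$ be an arbitrary index set with $0\notin\cJ$, and let $r_j:\X\times\A\to(-\infty,+\infty]$, $j\in\{0\}\cup\cJ$, be cost functions. Whenever costs are considered, we assume that
\begin{equation}\label{G}
M(r_j^-)<\infty\quad\mbox{for all } M\in\cD \mbox{ and all } j .
\end{equation}
With $R_j(M):=M(r_j)$ and real constants $d_j$, the constrained problem is
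\begin{equation}\label{P}
\mbox{Minimize } R_0(M)\mbox{ over } M\in\cD\quad\mbox{subject to}\quad R_j(M)\le d_j,\ j\in\cJ.
\end{equation}

\begin{definition}[Transient and semicontinuous MDPs]
The MDP is transient if $\hat M$ is $\sigma$-finite for every $M\in\cD$. It is semicontinuous if $\A$ is compact, $pv$ is continuous for every bounded continuous $v\ge0$, and all $r_j$ are lower semicontinuous.
\end{definition}

For countable $\X$, transience means that each strategy has a finite expected number of visits to each state. Absorbing models are transient, but in a transient model the process may live forever.

\section{Preliminaries}\label{s3}

Known results are stated as propositions. They, and Lemma \ref{l1}, apply to the extended model as well.

\begin{proposition}\label{p1}
We have $M\in\cD(\alpha)$ if and only if $M=\sum_{n\ge0}\mu_n$ for some measures $\mu_n$ with $\hat\mu_0=\alpha$ and $\hat\mu_{n+1}=\mu_np$. If $\mu_n=\hat\mu_n\otimes\sigma_n$, then the Markov strategy $(\sigma_0,\sigma_1,\dots)$ generates $M$.
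\end{proposition}
\pf{Proof} This is the Derman--Strauch lemma; see \cite[Lemma 2]{piu}.\eop

Hence a controller who uses auxiliary random variables and memory still generates a measure in $\cD(\alpha)$. Also, the relations $L\in\cD(\alpha,s)$ may be added and integrated, as long as the total initial measure is finite and the sequences $(\mu_n)$ depend measurably on the parameter. In particular, mixtures belong to $\cD$.

\begin{proposition}\label{p2}
For a stationary strategy $\sigma$, we have $M^\sigma_\alpha=\eta\otimes\sigma$, where $\eta=\sum_{n\ge0}\alpha P_\sigma^n$ is the minimal measure satisfying $\eta=\alpha+\eta P_\sigma$.
\end{proposition}
\pf{Proof} Iterate the equation; see also \cite[Section 3]{pz}.\eop

\begin{proposition}\label{p3}
Every extreme point of the set of finite measures in $\cD$ equals $M^\varphi$ for some deterministic stationary strategy $\varphi$.
\end{proposition}
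\pf{Proof} See \cite[Theorem 1]{pz}, where the initial state is fixed. For a general $\nu$, add an initial state from which every action leads to the distribution $\nu$, and use the action $\hat a$ there.\eop

\begin{definition}\label{dC}
For a finite measure $\alpha$ on $\X$ and an s-finite measure $M$ on $\X\times\A$, we consider the following conditions.
\begin{itemize}
\item[(C1)] (Characteristic equation.) $\hat M=\alpha+Mp$.
\item[(C2)] (Dynkin inequalities.) $M((Dv)^+)\le\alpha(v)+M((Dv)^-)$ for every bounded function $v\ge0$ on $\X$.
\item[(C3)] (Accessibility.) $\hat M(\Gamma)=0$ for every inaccessible set $\Gamma$. Here $\Gamma\subseteq\X$ is called inaccessible if $\alpha(\Gamma)=0$ and $p(\Gamma|x,a)=0$ for $M$-almost all $(x,a)$ with $x\notin\Gamma$.
\end{itemize}
An s-finite measure satisfying (C1) and (C2) with $\alpha=0$ is called a circulation.
\end{definition}

Both sides of (C1) and (C2) take values in $[0,\infty]$, and these two conditions are preserved under sums and integrals of pairs $(\alpha,M)$. For finite $M$, (C1) implies (C2) with equality.

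\begin{lemma}\label{l1}
\begin{itemize}
\item[(a)] Every $M\in\cD(\alpha)$ is s-finite and satisfies (C1)--(C3).
\item[(b)] A finite measure satisfying (C1) and (C3) belongs to $\cD(\alpha)$.
\item[(c)] If $L\in\cD(\alpha+e,e)$ for a finite measure $e$, then $L=L'+N$, where $L'\in\cD(\alpha)$ and $N$ is a circulation.
\end{itemize}
\end{lemma}

Part (b) is close to \cite[Lemma 2]{pz} and to the characterization in \cite{dpr1}.

\section{Characterization of occupation measures}\label{s4}

Our first main result is the converse of Lemma \ref{l1}(a).

\begin{theorem}\label{t1}
Let $\alpha$ be a finite measure on $\X$. A measure $M$ on $\X\times\A$ belongs to $\cD(\alpha)$ if and only if it is s-finite and satisfies (C1), (C2) and (C3).
\end{theorem}

Condition (C3) is not linear. Under the general convergence condition, it can be left out of the optimization problem.

\begin{corollary}\label{c1}
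In addition to (\ref{G}), suppose that $\sup_\sigma M^\sigma_{\delta_x}(r_j^-)<\infty$ for all $x$ and $j$. Let $M$ be an s-finite measure satisfying (C1) and (C2) with $\alpha=\nu$. Then, for some $\Gamma\subseteq\X$, the restriction $M^\circ$ of $M$ to $(\X\setminus\Gamma)\times\A$ belongs to $\cD$, and $M(r_j^-)=M^\circ(r_j^-)$ for all $j$. Consequently, problem (\ref{P}) has the same value as the linear program
$$\mbox{Minimize } M(r_0)\mbox{ over s-finite } M\quad\mbox{subject to (C1), (C2) and } M(r_j)\le d_j,\ j\in\cJ.$$
Every solution to (\ref{P}) solves this program, and $M^\circ$ solves (\ref{P}) whenever $M$ solves the program.
\end{corollary}

\begin{example}\rm
Consider the uncontrolled walk on $\mathbb Z$ that starts at $0$ and moves up with probability $2/3$ and down with probability $1/3$. Let $G$ be its occupation measure and $\kappa$ the counting measure. All the measures $G+t\kappa$, $t\ge0$, satisfy (C1) and (C3). For $r_0(x)=-I\{x=0\}$, minimizing over them gives $-\infty$, whereas the true value is $-3$. For $v(x)=I\{x<0\}$ we have $(G+t\kappa)(Dv)=t/3$ and $\nu(v)=0$, so (C2) rules out every $t>0$.
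\end{example}

\section{Splitting of occupation measures}\label{s5}

We begin with finite measures, for which Choquet's theorem can be combined with Proposition \ref{p3}.

\begin{lemma}\label{l2}
Let $H$ be a finite measure satisfying (C1) with $\alpha=\nu$. Then $H=\int_0^1M^{\varphi_u}du+N$ for a measurable family of deterministic stationary strategies with finite occupation measures and a finite circulation $N$.
\end{lemma}

For an infinite measure, one can apply Lemma \ref{l2} to the first $n$ steps of the process. Afterwards, however, the process may return to states where an action has already been selected, and use other actions there. The next lemma resolves this conflict.

We say that a measure $M$ \emph{follows} a partial strategy $\varphi$ if $M(\{(x,a):x\in S(\varphi),\ a\ne\varphi(x)\})=0$.

\begin{lemma}[Exchange lemma]\label{l3}
Let $\varphi$ be a partial strategy such that $M^\varphi$ is finite, and let $L\in\cD(s^\varphi)$. Then there exist $M',M''\in\cD$, a circulation $N$ and a partial strategy $\varphi'$ such that
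$$M^\varphi+L=\tfrac12M'+\tfrac12M''+N,\qquad M'\mbox{ follows }\varphi',\qquad M''\le M^{\varphi'}+2L .$$
\end{lemma}

Thus, if $L$ is small and the two halves are close to each other, then almost all of $M'$ is accumulated before the process leaves $S(\varphi')$. On that set $M'$ never deviates from $\varphi'$.

\begin{definition}
A measure $N$ on $\X\times\A$ is repeatable if $\infty\cdot N\le M^*$ for some $M^*\in\cD$.
\end{definition}

If $N$ is repeatable and $w\ge0$, then obviously
\begin{equation}\label{rep}
M(w)<\infty\ \mbox{ for all } M\in\cD\quad\Longrightarrow\quad N(w)=0 .
\end{equation}
Our second main result is the following.

\begin{theorem}\label{t2}
Let $M\in\cD$, and let $\Y\subseteq\X$ be a set, possibly empty, on which $\hat M$ is $\sigma$-finite. Then there exist a measurable family $(\varphi_u)$ of partial strategies with $S(\varphi_u)\supseteq\Y$ and a repeatable measure $N$ such that
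$$M=\int_0^1M^{\varphi_u}\,du+N .$$
\end{theorem}

Put $q(x,a):=p(\{\Delta\}|x,a)$. The measure $q\cdot M$ is the distribution of the last state--action pair before absorption, and $M(q)$ is the probability of absorption.

\begin{corollary}\label{c2}
\begin{itemize}
\item[(a)] In a transient MDP, $\cD$ is exactly the set of mixtures of deterministic stationary strategies.
\item[(b)] In any MDP, if $M\in\cD$ and $M(q)=1$, then there is a mixture $\bar M$ of deterministic stationary strategies with $\bar M\le M$ and $q\cdot\bar M=q\cdot M$.
\end{itemize}
\end{corollary}

For instance, let $\tau$ be an almost surely finite randomized stopping time of a Markov chain on a Borel space. By (b), there is a random set, independent of the chain, whose entrance time gives the same distribution of the stopped state as $\tau$ and no greater expected running cost, for all non-negative running costs simultaneously.

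The next example shows that randomized stationary strategies cannot replace mixtures in (a). The phenomenon is that of \cite{fs}; Theorem \ref{t1} makes it easy to verify.

\begin{example}\rm
Let $\X=\{0,1,\dots\}$, $\A=\{+,-\}$ and $\nu=\delta_0$. Put
$$m_n^+:=2^n+2^{-n-1},\quad m_n^-:=2^{n-1}I\{n\ge1\},\quad t_n:=m_n^++m_n^-+2^{-n-1},\quad c_n:=2^{-n-1}/t_n .$$
At $n$ the process is absorbed with probability $c_n$. Otherwise it moves to $n\pm1$ according to the action, with $-1$ understood as $\Delta$. This MDP is transient.

Let $M(n,\pm):=m_n^\pm/(1-c_n)$. Then $\hat M(n)=t_n$, conditions (C1) and (C3) hold, and $M(q)=1$. Since $M(k+1,-)\le 2^k+2^{-k-2}\le m_k^+$, for bounded $v\ge0$ we have
$$\sum_{n\le k}\sum_aM(n,a)Dv(n,a)=v(0)+m_{k+1}^-v(k)-m_k^+v(k+1)\le v(0)+M(k+1,-)\,(Dv)^-(k+1,-).$$
If $M((Dv)^-)<\infty$, the last term tends to zero. Hence (C2) holds and $M\in\cD$.

A stationary strategy generating $M$ would choose `$+$' with probability at least $2/3$ at every state. As $\sum c_n<\infty$, it would avoid absorption with positive probability, contrary to $M(q)=1$. So no stationary strategy generates $M$, and yet $M$ is a mixture of deterministic stationary strategies.
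\end{example}

\begin{example}\rm
Neither the remainder nor quitting can be removed from Theorem \ref{t2}. Let $\X$ be a single point. If the actions are `stay' and `go to $\Delta$', then the occupation measure of staying once and then leaving is not an integral of measures $M^\varphi$, so $N\ne0$.

Suppose instead that $\A=\{1,2,\dots\}$ and $q(x,n)=4^{-n}$. The strategy that uses action $n$ at step $n$ is absorbed with probability at most $1/3$. Every deterministic stationary strategy is absorbed almost surely. Hence no mixture without quitting lies below this occupation measure.
\end{example}

\section{Form of the optimal control strategy}\label{s6}

\begin{theorem}\label{t3}
Assume (\ref{G}), let $M\in\cD$, and suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\hat M$ is $\sigma$-finite;
\item[(ii)] $M(q)=1$;
\item[(iii)] $r_j\le0$ for all $j$;
\item[(iv)] the MDP is semicontinuous and $r_j\ge0$ for all $j$.
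\end{itemize}
Then there is a mixture $\bar M$ of deterministic stationary strategies such that $R_j(\bar M)\le R_j(M)$ for all $j\in\{0\}\cup\cJ$. In cases (i)--(iii), one mixture serves all the cost functions concerned. If $\cJ$ has $J<\infty$ elements, then the same inequalities hold for a mixture of at most $J+1$ deterministic stationary strategies.
\end{theorem}

In case (iv), $\cD$ is compact and all $R_j$ are lower semicontinuous in a suitable topology \cite[Lemma 1]{pz}. Therefore problem (\ref{P}), if feasible, has a solution, and by Theorem \ref{t3} it is solved by a mixture, whatever the set $\cJ$. For finite $\cJ$, this is the conclusion of \cite[Theorem 2]{pz} without its hypothesis on infinite occupation measures.

\section{Conclusion}\label{s7}

Theorem \ref{t1} describes the occupation measures of an arbitrary Borel MDP without reference to strategies. Theorem \ref{t2} splits each of them into deterministic stationary components, exactly in transient models and up to a repeatable remainder and quitting in general. The remainder is invisible to every non-negative criterion that is finite under all strategies. For a finite occupation measure it can be taken to be a circulation, by Lemma \ref{l2}. We do not know whether this is possible in general; none of the results above depends on it.

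\section{Appendix}

\pf{Proof of Lemma \ref{l1}}
(a) Write $M=\sum\mu_n$ as in Proposition \ref{p1}. Then (C1) is clear. For bounded $v\ge0$,
$$\sum_{n\le k}\mu_n(Dv)=\alpha(v)-\hat\mu_{k+1}(v)\le\alpha(v).$$
Moving the negative parts to the right and letting $k\to\infty$ gives (C2). If $\Gamma$ is inaccessible, then $\hat\mu_n(\Gamma)=0$ for all $n$ by induction, which gives (C3).

(b) Write $M=\hat M\otimes\sigma$, $P:=P_\sigma$ and $\eta:=\sum_n\alpha P^n$. By Proposition \ref{p2}, $\gamma:=\hat M-\eta$ is a non-negative finite measure, and $\gamma P=\gamma$. The functions $P^n1$ decrease to a function $h$ with $Ph=h$. Since $\sum_n\alpha(h)=\eta(h)<\infty$, we have $\alpha(h)=0$. Thus $\{h>0\}$ is inaccessible, and $\hat M(h)=0$. It follows that $\gamma(\X)=\lim\gamma(P^n1)=\gamma(h)=0$, so $M=M^\sigma_\alpha$.

(c) Let the strategy $\pi$ of the extended model generate $L+e\otimes\delta_\partial$ from $\beta:=\alpha+e$. Write its occupation measure for the initial state $x$ as $G(\cdot|x)+Q(\cdot|x)\otimes\delta_\partial$. Then $L=\beta G$ and $\beta=\alpha+\beta Q$. Hence $\beta_0:=\sum_n\alpha Q^n\le\beta$, and $\gamma:=\beta-\beta_0$ satisfies $\gamma Q=\gamma$.

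Put $N:=\gamma G\in\cD(\gamma,\gamma)$. Apply (a) in the extended model, where $Dv(x,\partial)=v(x)$, and cancel the finite terms containing $\gamma$. This shows that $N$ is a circulation.

The measure $L':=\beta_0G$ is generated from $\alpha$ by a controller who uses $\pi$ and, each time $\pi$ prescribes quitting, restarts $\pi$ from the current state instead. There are almost surely finitely many restarts, because $\beta_0$ is finite. So $L'\in\cD(\alpha)$.\eop

The proof of Theorem \ref{t1} uses two standard facts.

\begin{proposition}\label{p4}
\begin{itemize}
\item[(a)] Let $K$ be a compact convex subset of a locally convex space and $V$ a convex set. If $\ell:K\times V\to\mathbb R$ is affine in each variable and continuous in the first one, then $\sup_K\inf_V\ell=\inf_V\sup_K\ell$.
\item[(b)] For any sequence of functions $v_k\ge0$ on a finite measure space, there are $w_k\in{\rm conv}\{v_k,v_{k+1},\dots\}$ converging almost everywhere to a $[0,\infty]$-valued function.
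\end{itemize}
\end{proposition}
\pf{Proof} See \cite{kneser} and \cite[Lemma A1.1]{ds}, respectively.\eop

\pf{Proof of Theorem \ref{t1}}
Necessity is Lemma \ref{l1}(a). Suppose $M$ is s-finite and satisfies (C1)--(C3). We will exhaust $M$ by finite pieces that can be generated one after another.

\step1 We may assume that $M$ is $\sigma$-finite. Indeed, write $M=\sum_iM^{(i)}$ with finite terms, and attach to the actions a label $i\in\mathbb N$ that does not affect the transitions. The measure $\sum_iM^{(i)}\times\delta_i$ is $\sigma$-finite and satisfies (C1)--(C3) in the labelled model. By Proposition \ref{p1}, forgetting the labels maps occupation measures to occupation measures.

Fix $f:\X\times\A\to(0,1]$ with $M(f)<\infty$. The finite measures $M_k:=\min\{kf,1\}\cdot M$, $k\ge0$, increase to $M$. For a finite measure $m$ on $\X\times\A$, put $s(m):=\alpha+mp-\hat m$, and let
$${\cal K}:=\{m:\ m\mbox{ is finite},\ 0\le m\le M,\ s(m)\ge0\}.$$

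\step2 \emph{There is $m^*\le M_1$, equivalent to $M$, with $s(m^*)\ge\hat m^*$.}

Write $M_1=\hat M_1\otimes\sigma$ and $P:=P_\sigma$, and define
$$\xi_0:=\alpha\wedge\hat M_1,\qquad\xi_{n+1}:=(\xi_nP)\wedge\hat M_1,\qquad\xi:=\sum_{n\ge0}2^{-n-1}\xi_n,\qquad m^*:=\xi\otimes\sigma .$$
Then $m^*\le M_1$ and $2\xi\le\alpha+\xi P$, that is, $s(m^*)\ge\xi$.

By (C1), the measures $\alpha$ and $\xi_nP$ are absolutely continuous with respect to $\hat M_1$. So they are equivalent to $\xi_0$ and $\xi_{n+1}$ respectively, and $\alpha+\xi P\ll\xi$. Let $\Gamma:=\{d\xi/d\hat M_1=0\}$. Then $\alpha(\Gamma)=0$ and $\xi P(\Gamma)=0$. The latter means that $P(\Gamma|x)=0$ for $\hat M_1$-almost all $x\notin\Gamma$. Thus $\Gamma$ is inaccessible, and (C3) shows that $m^*$ is equivalent to $M$.

\step3 \emph{The number $c:=\sup_{m\in\cal K}m(f)$ equals $M(f)$.}

For $0\le m\le M_k$ and bounded $v\ge0$, put
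$$\ell(m,v):=m(f)+s(m)(v)=\alpha(v)+m(f-Dv).$$
The densities $dm/dM_k$ form a weakly compact convex subset of $L^2(M_k)$. The infimum of $\ell(m,\cdot)$ equals $m(f)$ if $m\in\cal K$, and $-\infty$ otherwise. By Proposition \ref{p4}(a), for each $k\ge1$ there is a bounded $v_k\ge0$ with
\begin{equation}\label{dual}
\sup_{m\le M_k}\ell(m,v_k)=\alpha(v_k)+M_k((f-Dv_k)^+)\le c+1/k .
\end{equation}
In particular, $\xi(v_k)\le\ell(m^*,v_k)\le c+1$.

Take $w_k$ from Proposition \ref{p4}(b), converging $\xi$-almost everywhere to a function $v$. By convexity and because $M_k$ increases, the inequality in (\ref{dual}) holds for $w_k$ too. By Fatou's lemma $v$ is finite $\xi$-almost everywhere, and we put $v=0$ where there is no finite limit. Since $\xi$ is equivalent to $\hat M=\alpha+Mp$, the exceptional set is $\alpha$-null, and it is $p(\cdot|x,a)$-null for $M$-almost all $(x,a)$. Fatou's lemma gives first $pv\le\liminf pw_k$, $M$-almost everywhere, and then
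\begin{equation}\label{dual2}
\alpha(v)+M((f-Dv)^+)\le c .
\end{equation}

For $b>0$ put $g:=D(v\wedge b)$. Where $v(x)\le b$ we have $g\ge Dv$, and where $v(x)>b$ we have $g\ge0$. Hence
$$g^-\le(f-g)^+\le(f-Dv)^++fI\{v>b\},$$
so $g^-$ is $M$-integrable. By (C2), $g$ is $M$-integrable and $M(g)\le\alpha(v)$. Using (\ref{dual2}), we obtain
$$M(f)\le M((f-g)^+)+M(g)\le c+M(fI\{v>b\}).$$
Letting $b\to\infty$ proves the claim.

\step4 \emph{Removing one piece.}
Take $m\in\cal K$ with $m(f)\ge M(f)/2$, and put $m':=(m+m^*)/2\in\cal K$. The finite measure $m'+s(m')\otimes\delta_\partial$ satisfies (C1) in the extended model. It also satisfies (C3). Indeed, $m'$ is equivalent to $M$, so a set $\Gamma$ inaccessible for this measure is inaccessible for $M$, and $(\hat m'+s(m'))(\Gamma)=(\alpha+m'p)(\Gamma)\le\hat M(\Gamma)=0$. By Lemma \ref{l1}(b), $m'\in\cD(\alpha,s(m'))$.

Next, there is $\mu\le M$ with $\hat\mu=\alpha$. Since $\alpha\le\hat M$, the measures
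$$\alpha_k:=\alpha\wedge\hat M_k-\alpha\wedge\hat M_{k-1}\le\hat M_k-\hat M_{k-1}$$
sum to $\alpha$. To get $\mu$, multiply $M_k-M_{k-1}$ by $d\alpha_k/d(\hat M_k-\hat M_{k-1})$ and sum over $k\ge1$.

Consider the following control. With probability $1/2$, quit at once. With probability $1/4$, use a strategy generating $m'$. With probability $1/4$, make one step according to $\mu$ and then quit. It generates $L:=(m'+\mu)/4\in\cD(\alpha,s(L))$, and
$$L\le M/2,\qquad L(f)\ge M(f)/16,\qquad s(L)\ge\alpha/2 .$$
The pair $(s(L),M-L)$ satisfies (C1) and (C2): subtract the finite terms containing $L$ and use $s(L)(v)=\alpha(v)-L(Dv)$. It satisfies (C3) because $M-L$ is equivalent to $M$ and $s(L)\ge\alpha/2$.

\step5 Repeat Steps 2--4 for the new pair, with the same $f$, and so on. This gives $L_i\in\cD(\beta_i,\beta_{i+1})$, $i\ge0$, with $\beta_0=\alpha$ and $(M-\sum_{i<n}L_i)(f)\le(15/16)^nM(f)$. As $f>0$, we have $\sum_iL_i=M$.

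Run the corresponding controls in succession, starting the next one whenever the current one prescribes quitting. Each of them begins with an action from $\A$ with conditional probability at least $1/4$. So almost surely only finitely many of them start at any one time. The resulting control never quits and generates $M$.\eop

\pf{Proof of Corollary \ref{c1}}
A countable union of inaccessible sets is inaccessible. Hence there is an inaccessible set $\Gamma$ that maximizes a finite measure equivalent to $\hat M$. For $v=I_\Gamma$, the function $Dv$ vanishes $M$-almost everywhere outside $\Gamma\times\A$ and is non-negative on $\Gamma\times\A$. By (C2), $p(\Gamma|x,a)=1$ almost everywhere on $\Gamma\times\A$. Therefore, for all bounded $v\ge0$,
$$D(vI_\Gamma)=I_\Gamma Dv\quad\mbox{and}\quad D(vI_{\X\setminus\Gamma})=I_{\X\setminus\Gamma}Dv\qquad M\mbox{-almost everywhere.}$$
It follows that $M^\circ$ satisfies (C1) and (C2), and that the restriction $N$ of $M$ to $\Gamma\times\A$ is a circulation. If $\Gamma'$ is inaccessible for $M^\circ$, then $\Gamma\cup\Gamma'$ is inaccessible for $M$, so $\hat M(\Gamma'\setminus\Gamma)=0$. Thus $M^\circ\in\cD$ by Theorem \ref{t1}.

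Fix $j$. The function $V(x):=\sup_\sigma M^\sigma_{\delta_x}(r_j^-)$ is finite and universally measurable \cite{strauch}. So there is a finite measure $\lambda$, equivalent to $\hat N$, with $\lambda(V)<\infty$. For $\varepsilon>0$, the measure $N+\varepsilon\lambda\otimes\delta_\partial$ satisfies (C1)--(C3) in the extended model with $\alpha=\varepsilon\lambda$. By Theorem \ref{t1}, $N\in\cD(\varepsilon\lambda,\varepsilon\lambda)$, whence $N(r_j^-)\le\varepsilon\lambda(V)$. Thus $N(r_j^-)=0$ and $R_j(M^\circ)\le M(r_j)$. Together with Lemma \ref{l1}(a), this gives all the assertions.\eop

\pf{Proof of Lemma \ref{l2}}
We use a compactification argument of the kind found in \cite{ww}. Let ${\bf Z}:=(\X\times\A)\cup\{*\}$, and let $\{\Gamma_i\}$ be a countable algebra generating the Borel sets of $\X$. Put $g_i:=DI_{\Gamma_i}$ on $\X\times\A$ and $g_i(*):=-\nu(\Gamma_i)$. A finite measure $t\delta_*+H'$ annihilates all $g_i$ if and only if $\hat H'=t\nu+H'p$.

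Using the $g_i$ and the indicators of a countable separating family as coordinates, identify $\bf Z$ with a Borel subset of $[-1,1]^{\mathbb N}$. The probability measures on this cube under which all the $g_i$-coordinates have zero mean form a metrizable compact convex set. By Choquet's theorem, its element $(\delta_*+H)/z$, where $z:=1+H(\X\times\A)$, is the barycentre of a probability measure $\lambda$ on the extreme points. Almost all of these points $Q$ are concentrated on $\bf Z$. Those with $Q(\{*\})=0$ contribute a finite circulation $N$ to $H$.

Every other such point has the form $Q=t(\delta_*+H_Q)$ with $t>0$, and $H_Q$ is extreme among the finite solutions to (C1) with $\alpha=\nu$. Write $H_Q=\hat H_Q\otimes\sigma$. By Proposition \ref{p2}, $C:=H_Q-M^\sigma$ is non-negative, and both measures $H_Q\pm C$ are solutions. Hence $C=0$ and $H_Q\in\cD$. By Proposition \ref{p3}, $H_Q$ belongs to the set $\cal E$ of finite occupation measures of deterministic stationary strategies. The image $\lambda'$ of the probability measure $zQ(\{*\})\lambda(dQ)$ under $Q\mapsto H_Q$ satisfies $H=\int H'\lambda'(dH')+N$.

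Finally, finite measures have a disintegration $H'=\hat H'\otimes\sigma_{H'}$ that is jointly measurable in $(H',x)$ \cite[Proposition 7.27]{bs}. We have $H'\in\cal E$ if and only if $\sigma_{H'}(\cdot|x)$ is a Dirac measure for $\hat H'$-almost all $x$ and $H'=M^{\sigma_{H'}}$. So $\cal E$ is Borel. Let $\varphi_{H'}(x)$ be the atom of $\sigma_{H'}(\cdot|x)$ if this measure is Dirac, and $\hat a$ otherwise. This mapping is jointly measurable and generates $H'$ for $H'\in\cal E$. It remains to represent $\lambda'$ as an image of the Lebesgue measure on $[0,1]$.\eop

\pf{Proof of Lemma \ref{l3}}
Think of $M^\varphi+L$ as generated by a population that uses $\varphi$ until it leaves $S:=S(\varphi)$, and a Markov strategy afterwards. We divide the population into two halves and give the first half priority in using the finite measure $M^\varphi$.

\step1 \emph{Construction.}
Let $\sigma_0(\cdot|x):=\delta_{\varphi(x)}$ on $S$, and let $\nu_0:=\hat M^\varphi$. By Proposition \ref{p1}, $L=\sum_{n\ge1}\nu_n\otimes\sigma_n$, where $\nu_1=s^\varphi$. With $P_n:=P_{\sigma_n}$, we have
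$$\nu_0=(\nu+\nu_0P_0)|_S,\qquad\nu_1=(\nu+\nu_0P_0)|_{\X\setminus S},\qquad\nu_{n+1}=\nu_nP_n\quad(n\ge1).$$
For a sequence $\rho=(\rho_n)_{n\ge0}$ with $0\le\rho_n\le\nu_n$, define
$$b_0:=(\tfrac12\nu+\rho_0P_0)|_S,\qquad b_1:=(\tfrac12\nu+\rho_0P_0)|_{\X\setminus S},\qquad b_{n+1}:=\rho_nP_n\quad(n\ge1).$$
Then $b_n\le\nu_n$. We identify these measures with their densities with respect to a finite measure dominating all $\nu_n$. Put $B_n:=b_0+\dots+b_n$ for $n\le\infty$, and
$$(T\rho)_0:=\nu_0\wedge B_\infty,\qquad(T\rho)_n:=b_n\wedge(B_n-\nu_0)^+\quad(n\ge1).$$
The mapping $T$ preserves the bounds $\rho_n\le\nu_n$, is monotone, and is continuous along increasing sequences. So $T^i0$ increases to a fixed point, which from now on is denoted by $\rho$.

For $n\ge1$ we have $e_n:=b_n-\rho_n=\nu_0\wedge B_n-\nu_0\wedge B_{n-1}$. Hence
\begin{equation}\label{e}
e:=\sum_{n\ge1}e_n=\rho_0-b_0
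\end{equation}
is a finite non-negative measure. Put $\eta_n:=\nu_n-\rho_n$ and
$$F':=\sum_{n\ge0}\rho_n\otimes\sigma_n,\qquad F'':=\sum_{n\ge0}\eta_n\otimes\sigma_n,$$
so that $F'+F''=M^\varphi+L$.

\step2 \emph{The two halves are generated by strategies, up to circulations.}
Since $\rho_n+e_n=b_n$ and $b_{n+1}=\rho_nP_n$ for $n\ge1$, Proposition \ref{p1} gives $\sum_{n\ge1}\rho_n\otimes\sigma_n\in\cD(b_1,e)$. Making one step and quitting gives $\rho_0\otimes\sigma_0\in\cD(\rho_0,\rho_0P_0)$. By (\ref{e}), $\rho_0+b_1=\frac12\nu+\rho_0P_0+e$. Thus
$$F'\in\cD(\tfrac12\nu+\rho_0P_0+e,\ \rho_0P_0+e).$$

Next, $\eta_1=\nu_1-b_1+e_1$ and $\eta_{n+1}=\eta_nP_n+e_{n+1}$ for $n\ge1$. So $\sum_{n\ge1}\eta_n\otimes\sigma_n$ is the sum over $i\ge1$ of the occupation measures of the strategies $(\sigma_i,\sigma_{i+1},\dots)$, with initial measure $\eta_1$ for $i=1$ and $e_i$ for $i\ge2$. It therefore belongs to $\cD(\nu_1-b_1+e)$. Also $\eta_0\otimes\sigma_0\in\cD(\eta_0,\eta_0P_0)$, and by (\ref{e}),
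$$\eta_0+\nu_1-b_1+e=\nu_0+\nu_1-b_0-b_1=\tfrac12\nu+\eta_0P_0 .$$
Thus $F''\in\cD(\frac12\nu+\eta_0P_0,\ \eta_0P_0)$.

By Lemma \ref{l1}(c), $F'=\frac12M'+N'$ and $F''=\frac12M''+N''$ with $M',M''\in\cD$ and circulations $N',N''$. We put $N:=N'+N''$.

\step3 \emph{The strategy $\varphi'$.}
Let $S':=\{x\in S:\rho_0(x)<\nu_0(x)\}$, and let $\varphi'$ equal $\varphi$ on $S'$ and $\partial$ elsewhere. Almost everywhere on $S'$ we have $B_\infty<\nu_0$, and hence $\rho_n=0$ for all $n\ge1$. So $F'$ follows $\varphi'$, and so does $M'$.

The measure $\eta_0$ is concentrated on $S'$, and $\eta_0\le\nu_0-b_0=(\frac12\nu+\eta_0P_0)|_S$. With $P'(dy|x):=I_{S'}(y)P_0(dy|x)$, iteration gives
$$\eta_0\le\tfrac12\sum_{i<k}(\nu|_{S'})(P')^i+\eta_0(P')^k .$$
Since $\eta_0\le\nu_0$, the mass of the last term is at most the part of $M^\varphi(\X\times\A)$ accumulated at times $n\ge k$. This tends to zero because $M^\varphi$ is finite. Hence $\eta_0\otimes\sigma_0\le\frac12M^{\varphi'}$, and $\frac12M''\le F''\le\frac12M^{\varphi'}+L$.\eop

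\pf{Proof of Theorem \ref{t2}}
We apply Lemmas \ref{l2} and \ref{l3} alternately, each time selecting one component at random.

\step1 We may assume that $M$ is $\sigma$-finite. To see this, label each action by the time at which it is used, as in Step 1 of the proof of Theorem \ref{t1}. This does not change $\hat M$, and forgetting the labels preserves partial strategies and repeatable measures.

Choose $h:\X\to[0,\infty)$, positive on $\Y$, and $f:\X\times\A\to(0,\infty)$ such that $f(x,a)\ge h(x)$ and $M(f)<\infty$.

\step2 \emph{A random sequence $M_0=M,M_1,\dots$ in $\cD$.}
Suppose $M_k=\sum_i\mu_i$ is given as in Proposition \ref{p1}, with $M_k(f)<\infty$. Let $n$ be minimal with $\sum_{i\ge n}\mu_i(f)\le2^{-k}$. Lemma \ref{l2}, applied in the extended model, gives partial strategies $\theta_u$ with
$$\sum_{i<n}\mu_i+\hat\mu_n\otimes\delta_\partial=\int_0^1\big(M^{\theta_u}+s^{\theta_u}\otimes\delta_\partial\big)du+N_k^0 .$$
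The finite circulation $N_k^0$ does not charge $\X\times\{\partial\}$, because $\hat N_k^0$ and $N_k^0p$ have equal mass. So $\int s^{\theta_u}du=\hat\mu_n$. Let $L^u\in\cD(s^{\theta_u})$ be generated by the Markov strategy $(\sigma_n,\sigma_{n+1},\dots)$. Then $\int L^udu=\sum_{i\ge n}\mu_i$, and
$$M_k=\int_0^1(M^{\theta_u}+L^u)\,du+N_k^0 .$$

Draw $u$ uniformly, and put $L_k:=L^u$ and $W_k:=(M^{\theta_u}+L^u)(f)$. Apply Lemma \ref{l3} to $\theta_u$ and $L_k$, obtaining $M_k'$, $M_k''$, $N_k$ and $\varphi_k'$. Toss a fair coin, and put $M_{k+1}:=M_k'$ on heads and $M_{k+1}:=M_k''$ on tails. All draws and tosses are independent.

These objects can be chosen to depend measurably on the preceding draws and tosses. The only non-explicit choice is that of $\lambda'$ in the proof of Lemma \ref{l2}. Any probability measure $\lambda'$ on $\cal E$ with $\int H'\lambda'(dH')\le H$ will do, since the difference is then a finite circulation. Such pairs $(H,\lambda')$ form a Borel set. The Jankov--von Neumann theorem \cite[Proposition 7.49]{bs} gives a universally measurable selection, which agrees with a Borel one almost surely. All the other operations are sums, monotone limits, Radon--Nikodym derivatives, disintegrations and compositions of kernels, and they have jointly measurable versions. We realize the whole construction on $[0,1]$ with the Lebesgue measure, denoted by $\PP$.

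Let ${\cal F}_k$ be generated by the draws and tosses that determine $M_0,\dots,M_k$. Then
\begin{equation}\label{mart}
M_k=\EE[M_{k+1}+N_k+N_k^0\,|\,{\cal F}_k],\qquad\mbox{so}\qquad M=\EE M_k+C_k,\quad C_k:=\sum_{i<k}\EE[N_i+N_i^0].
\end{equation}
With $Z_k:=M_k(f)$, the sequence $Z_0,W_0,Z_1,W_1,\dots$ is a non-negative supermartingale. It converges almost surely to a finite limit $Z$. Moreover, $\sum_k\EE N_k(f)\le M(f)$ and $\sum_k\EE L_k(f)\le2$, so $N_k(f)\to0$ and $L_k(f)\to0$ almost surely.

\step3 \emph{The limiting strategy.}
Put $\psi_0\equiv\partial$. If toss $k$ is tails, put $\psi_{k+1}:=\psi_k$. If it is heads, let $\psi_{k+1}$ equal $\psi_k$ on $S(\psi_k)$ and $\varphi_k'$ elsewhere.

Almost surely $M_k$ follows $\psi_k$ for all $k$. Indeed, by (\ref{mart}), an ${\cal F}_k$-measurable random set that is $M_k$-null is almost surely $M_{k+1}$-null. So $M_{k+1}$ follows $\psi_k$ if $M_k$ does, and on heads it also follows $\varphi_k'$.

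Under a strategy generating $M_k$, the actions on $S(\psi_k)$ are thus almost surely those of $\psi_k$. Therefore $M^{\psi_k}$ is the part of $M_k$ accumulated before the first exit from $S(\psi_k)$. Consequently,
\begin{equation}\label{U}
U_k:=M_k-M^{\psi_k}\ge0\qquad\mbox{and}\qquad\hat U_k\ge s^{\psi_k}.
\end{equation}
For the same reason, on heads $M^{\psi_{k+1}}\ge M^{\varphi_k'}$, since $M_{k+1}$ follows both strategies and $S(\varphi_k')\subseteq S(\psi_{k+1})$. So, on heads, Lemma \ref{l3} gives
$$Z_{k+1}\ \ge\ M^{\psi_{k+1}}(f)\ \ge\ M_k''(f)-2L_k(f)\ =\ 2W_k-Z_{k+1}-2N_k(f)-2L_k(f).$$
Both ends of this chain tend to $Z$, and heads occur infinitely often.

Each $\psi_{k+1}$ extends $\psi_k$. Let $\psi$ be their common extension, with domain $\bigcup_kS(\psi_k)$. A finite path in $S(\psi)$ lies in some $S(\psi_k)$, so $M^{\psi_k}\uparrow M^\psi$. The monotone sequence $M^{\psi_k}(f)$ therefore converges to $Z$, that is,
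\begin{equation}\label{U0}
U_k(f)\to0\quad\mbox{almost surely.}
\end{equation}

\step4 \emph{There is no quitting on $\Y$.}
Outside $S(\psi)$, the measures $s^{\psi_k}$ coincide with $\nu+M^{\psi_k}p$ and increase to $s^\psi$. By (\ref{U}) and (\ref{U0}), $s^{\psi_k}(h)\le U_k(f)\to0$. Hence $s^\psi(\Y)=0$ almost surely, and redefining $\psi$ as $\hat a$ on $\Y\setminus S(\psi)$ almost surely leaves $M^\psi$ unchanged. The redefined random strategy $\psi$ is the required family $(\varphi_u)$.

\step5 \emph{The remainder is repeatable.}
The measures $C_k$ increase to a measure $C\le M$. It is a sum of integrals of circulations, and hence a circulation. By (\ref{mart}), the measures $\EE U_k=M-C_k-\EE M^{\psi_k}$ decrease to a measure $U$. Thus
$$M=\EE M^\psi+N,\qquad N:=C+U .$$
The measure $M+\infty\cdot C$ is s-finite, satisfies (C1) and (C2), and has the same null sets as $M$. By Theorem \ref{t1}, it belongs to $\cD$.

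To treat $U$, consider the events $\Omega_k:=\{U_k(f)>1\}$. By (\ref{U0}) and bounded convergence, there is an infinite set $K$ of indices such that
$$t:=\sum_{k\in K}\PP(\Omega_k)\le\tfrac12\qquad\mbox{and}\qquad\sum_{k\in K}\EE[U_k(f)I_{\Omega_k^c}]<\infty .$$
Put $F:=\sum_{k\in K}\EE[M_kI_{\Omega_k}]$ and $G:=\sum_{k\in K}\EE[U_kI_{\Omega_k^c}]$. Then $F\in\cD(t\nu)$ and
$$F+G\ge\sum_{k\in K}\EE U_k\ge\infty\cdot U .$$
All these measures have densities with respect to $M$, and the density of $G$ is finite almost everywhere because $G(f)<\infty$. Hence $F\ge\infty\cdot U$. The measure $M^*:=F+(1-t)(M+\infty\cdot C)$ belongs to $\cD$, and $M^*\ge\infty\cdot N$.\eop

\pf{Proof of Corollary \ref{c2}}
(a) Mixtures belong to $\cD$. Conversely, apply Theorem \ref{t2} with $\Y=\X$. Since $\infty\cdot N$ lies below a $\sigma$-finite measure, $N=0$.

(b) Apply Theorem \ref{t2} with $\Y=\emptyset$. By (\ref{rep}), $N(q)=0$, so $\bar M:=\int M^{\varphi_u}du$ satisfies $q\cdot\bar M=q\cdot M$. As $M^{\varphi_u}(q)+s^{\varphi_u}(\X)\le1$ and $\bar M(q)=1$, we get $s^{\varphi_u}=0$ for almost all $u$. So replacing $\partial$ by $\hat a$ does not change $\bar M$.\eop

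For case (iv) of Theorem \ref{t3} we need one more known result.

\begin{proposition}\label{p5}
In a semicontinuous MDP with one bounded cost function $r\ge0$, the minimal expected $n$-step costs $V_n(x)$ are lower semicontinuous and increase to the minimal total cost $V(x)$. Some deterministic stationary strategy $\varphi^*$ is optimal for all initial states.
\end{proposition}
\pf{Proof} See \cite[Proposition 8.6 and Corollary 9.17.2]{bs}.\eop

\pf{Proof of Theorem \ref{t3}}
In any splitting given by Theorem \ref{t2}, we have $N(r_j^-)=0$ by (\ref{G}) and (\ref{rep}). Hence
\begin{equation}\label{dom}
\int_0^1M^{\varphi_u}(r_j)\,du\le R_j(M)\quad\mbox{for all } j,
\end{equation}
and it remains to get rid of quitting. In case (i), take $\Y=\X$. In case (ii), argue as in Corollary \ref{c2}(b). In case (iii), replace $\partial$ by $\hat a$, which can only decrease the costs.

In case (iv), only the indices with $R_j(M)<\infty$ matter, and we discard the others. By the Lindel\"of property, countably many of the open sets $\{r_j>0\}$, with indices $j_i$, have the same union as all of them. For sufficiently small $c_i>0$, the function $r:=\min\{1,\sum_ic_ir_{j_i}\}$ is lower semicontinuous and $M(r)<\infty$. All the retained $r_j$ vanish where $r$ does.

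Apply Proposition \ref{p5} to $r$. Under a strategy generating $M$, the expectation of $V_n(X_k)$ is at most the expected cost of the steps $k,\dots,k+n-1$. Summing over $k$ gives $\hat M(V_n)\le nM(r)<\infty$. So $\hat M$ is $\sigma$-finite on $\Y:=\{V>0\}$, a fact that goes back to \cite{dhp}.

Take $(\varphi_u)$ from Theorem \ref{t2} for this $\Y$, and replace $\varphi_u$ by $\varphi^*$ outside $\Y$. For $x\notin\Y$ we have $r(x,\varphi^*(x))=0$ and $p(\Y|x,\varphi^*(x))=0$. Thus the new strategy agrees with $\varphi_u$ until the process leaves $\Y$, and pays nothing afterwards. So (\ref{dom}) persists.

Finally, let $\cJ$ have $J$ elements, and let $k\le J+1$ be the number of indices with $R_j(M)<\infty$. We may assume $k\ge1$. The corresponding cost vector of the strategies in the mixture is an integrable $\mathbb R^k$-valued function of $u$. The mean of an integrable random vector lies in the convex hull of its values, and so in a polytope spanned by finitely many of them. Move from the mean in the direction $(-1,\dots,-1)$ as far as this polytope allows. The point reached lies in a face of dimension at most $k-1$. By Carath\'eodory's theorem, it is a convex combination of at most $k$ of the values.\eop

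\begin{thebibliography}{99}

\bibitem{altman} Altman, E. (1999). \emph{Constrained Markov Decision Processes}. Chapman and Hall/CRC.

\bibitem{bs} Bertsekas, D. and Shreve, S. (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.

\bibitem{borkar} Borkar, V. (1988). A convex analytic approach to Markov decision processes. \emph{Probab. Theory Related Fields} 78, 583--602.

\bibitem{ds} Delbaen, F. and Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.} 300, 463--520.

\bibitem{dg} Dufour, F. and Genadot, A. (2020). A convex programming approach for discrete-time Markov decision processes under the expected total reward criterion. \emph{SIAM J. Control Optim.} 58; arXiv:1903.08853.

\bibitem{dhp} Dufour, F., Horiguchi, M. and Piunovskiy, A. (2012). The expected total cost criterion for Markov decision processes under constraints: a convex analytic approach. \emph{Adv. Appl. Probab.} 44, 774--793.

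\bibitem{dp} Dufour, F. and Piunovskiy, A. (2013). The expected total cost criterion for Markov decision processes under constraints. \emph{Adv. Appl. Probab.} 45, 837--859.

\bibitem{dpr1} Dufour, F. and Prieto-Rumeau, T. (2023). Absorbing Markov decision processes. arXiv:2309.07059.

\bibitem{dpr2} Dufour, F. and Prieto-Rumeau, T. (2025). Absorbing Markov decision processes: geometric properties and sufficiency of finite mixtures of deterministic policies. arXiv:2512.17511.

\bibitem{edgar} Edgar, G. (1975). A noncompact Choquet theorem. \emph{Proc. Amer. Math. Soc.} 49, 354--358.

\bibitem{f96} Feinberg, E. (1996). On measurability and representation of strategic measures in Markov decision processes. In \emph{Statistics, Probability and Game Theory}, IMS Lecture Notes Monogr. Ser. 30, 29--43.

\bibitem{fr} Feinberg, E. and Rothblum, U. (2012). Splitting randomized stationary policies in total-reward Markov decision processes. \emph{Math. Oper. Res.} 37, 129--153.

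\bibitem{fs} Feinberg, E. and Sonin, I. (1996). Notes on equivalent stationary policies in Markov decision processes with total rewards. \emph{Math. Methods Oper. Res.} 44, 205--221.

\bibitem{kneser} Kneser, H. (1952). Sur un th\'eor\`eme fondamental de la th\'eorie des jeux. \emph{C. R. Acad. Sci. Paris} 234, 2418--2420.

\bibitem{ljc} L\'opez-Caro, \'A., Jonsson, A. and Calvo-Fullana, M. (2026). A convex analytic theory for nonstationary constrained Markov decision processes with Borel spaces. arXiv:2612.38091.

\bibitem{lovasz} Lov\'asz, L. (2021). Flows on measurable spaces. \emph{Geom. Funct. Anal.} 31; arXiv:2008.10101.

\bibitem{manne} Manne, A. (1960). Linear programming and sequential decisions. \emph{Management Sci.} 6, 259--267.

\bibitem{ornstein} Ornstein, D. (1969). On the existence of stationary optimal strategies. \emph{Proc. Amer. Math. Soc.} 20, 563--569.

\bibitem{piu} Piunovskiy, A. (1997). \emph{Optimal Control of Random Sequences in Problems with Constraints}. Kluwer.

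\bibitem{pz} Piunovskiy, A. and Zhang, Y. (2023). Extreme occupation measures in Markov decision processes with a cemetery. arXiv:2307.03158 (whose numbering we use). Published as: Extreme occupation measures in Markov decision processes with an absorbing state. \emph{SIAM J. Control Optim.} 62 (2024), 65--90.

\bibitem{rost} Rost, H. (1971). The stopping distributions of a Markov process. \emph{Invent. Math.} 14, 1--16.

\bibitem{strauch} Strauch, R. (1966). Negative dynamic programming. \emph{Ann. Math. Statist.} 37, 871--890.

\bibitem{ww} von Weizs\"acker, H. and Winkler, G. (1979). Integral representation in the set of solutions of a generalized moment problem. \emph{Math. Ann.} 246, 23--32.

\end{thebibliography}

\end{document}
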